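# One-Dependent Observations That No Harris Chain Can Generate, and Applications to Learning Theory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bernstein inequalities for dependent data are usually proved either for β-mixing sequences or for functions of aperiodic Harris recurrent Markov chains. The second class is contained in the first. Berbee and Bradley asked whether every stationary ψ-mixing sequence, or at least every 1-dependent one, belongs to the second class. We answer in the negative, with a 1-dependent sequence that takes only finitely many values. We also locate a threshold for finite alphabets. If the conditional dependence across an observed word of length $n$ is $O((\ln n)^{-a})$, a representation by a countable Markov chain always exists when $a>1$ and may fail when $a=1$. A second 1-dependent example shows that a hidden Markov model which merely approximates $m$ observations may need a mixing time of order $m$.

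**Keywords:** β-mixing, 1-dependence, Harris chain, hidden Markov model, regeneration, effective number of observations.

**AMS Subject Classification:** 60G10, 60J05, 68T05.

## §1. Introduction

Learning theory for dependent observations has two sets of tools. For mixing sequences one compares separated blocks with independent ones, as in Yu (1994) and Merlevède et al. (2009). For Markov chains one can use regeneration (Adamczak, 2008) or spectral and coupling methods (Paulin, 2015). These methods apply equally to functions of the chain, that is, to hidden Markov models (HMM). Zou et al. (2014) proved a Bernstein inequality in each setting, deducing the one for uniformly ergodic chains from the one for β-mixing sequences. Following Vidyasagar (2003), they motivated β-mixing by the fact that a large class of HMM produce it.

This raises the converse question: is every sufficiently well mixing sequence produced by a well mixing hidden chain? Bradley (1983) and Berbee and Bradley (1984) constructed β-mixing sequences that are not functions of a Harris chain. The question remained open for ψ-mixing sequences and even for 1-dependent ones; it is among the open problems in Bradley (2005, Section 7).

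For finitely dependent sequences, only narrower representations had been excluded. Burton et al. (1993) found a 1-dependent sequence that is not a block factor of an i.i.d. sequence. The colorings of Holroyd and Liggett (2016) are not functions of a chain with finitely many states, although Holroyd et al. (2020) constructed finitely dependent colorings that are functions of countable chains. In the positive direction, Lalley (1986) and Berbee (1987) obtained Markov representations when the conditional probabilities have geometrically decaying or summable variations.

We prove three results.

1. There is a finite-valued stationary 1-dependent sequence that is not a function of any stationary Harris chain (Theorem 3.1).
2. A Dini condition on conditional dependence guarantees a representation by a countable chain (Theorem 3.2). The example lies on the boundary of this condition.
3. There is a real-valued 1-dependent sequence for which every HMM fitting $m$ observations has mixing time of order at least $m$ (Theorem 4.1).

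A Harris representation forces the joint law of the past and the distant future to dominate a product measure. This is the kind of restriction used by Berbee and Bradley, and every 1-dependent sequence satisfies it. Our obstruction is different. At each scale $3^j$ we lower the probability of a sparse random set of words by a relative amount $1/j$. A representation can reproduce this only if stretches of length about $3^j$ without regeneration begin at rate at least $c/(j3^j)$. These rates are incompatible with stationarity, because $\sum 1/j=\infty$. On the other hand, the sets can be chosen so that only a lacunary family of scales acts appreciably at any one site, and this keeps all probabilities positive.

Section 2 fixes the definitions. Section 3 proves the two theorems on exact representation. Section 4 treats approximate representation and its consequences for generalization bounds.

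## §2. Preliminaries

All sequences are indexed by $\mathbb Z$, and all state spaces are standard Borel.

### 2.1 β-Mixing and 1-Dependent Sequences

For a stationary sequence $Z=\{Z_t\}$, let $\beta_Z(k)$ be the total variation distance $\sup_C|\nu_1(C)-\nu_2(C)|$ between the joint law $\nu_1$ of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge k}$ and the product $\nu_2$ of their laws. Let $\alpha_Z(k)$ be the same supremum taken over rectangles $C$. Then $2\alpha_Z(k)\le\beta_Z(k)$.

**Definition 2.1** The sequence $Z$ is β-mixing if $\beta_Z(k)\to0$, and 1-dependent if $\beta_Z(2)=0$.

A 1-dependent sequence is also φ-mixing and ψ-mixing, with coefficients that vanish from lag 2 on.

Suppose that $Z$ takes values in a finite alphabet $\mathcal Z$. For a word $w$ of length $|w|$, write $P(w)=\mathsf P\{Z_1\cdots Z_{|w|}=w\}$, with $P(\emptyset)=1$. For an interval $I$ of positions in a word $x$, the subwords on, before and after $I$ are denoted by $x_I$, $x_{<I}$ and $x_{>I}$. The Hamming distance is denoted by $d$.

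**Definition 2.2** When all words have positive probability, set

$$\Lambda(u,w,v)=\frac{P(uwv)P(w)}{P(uw)P(wv)},\qquad \omega(n)=\sup_{u,v,\ |w|\ge n}|\ln\Lambda(u,w,v)|.$$

**Remark 1** The mixing coefficients measure dependence across a stretch that is not observed. The coefficient $\omega$ measures dependence across a stretch that is observed.

### 2.2 Markov Chains and Regeneration

**Definition 2.3** A stationary Markov chain $Y$ *generates* $Z$ if $\{h(Y_t)\}$ has the law of $Z$ for some measurable $h$. We call $Y$ *nonsingular* if $\beta_Y(k)<1$ for some $k\ge1$. Equivalently, the law of $(Y_0,Y_k)$ is not singular with respect to $\pi\otimes\pi$, where $\pi$ is the law of $Y_0$.

**Remark 2** Some condition on $Y$ is necessary, since every stationary sequence is generated by the chain of its own pasts. Nonsingularity is a very weak condition. It holds for countable chains and for uniformly or geometrically ergodic chains. It also holds for every stationary Harris recurrent chain. Indeed, for such a chain some $k$-step kernel dominates a fixed nonzero measure on a set of positive $\pi$-measure (Meyn and Tweedie, 1993, Theorem 5.2.2). An HMM with random emissions is covered by adding the emission to the state.

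**Definition 2.4** The sequence $Z$ is *regenerative* if it can be realized together with a $\{0,1\}$-valued sequence $M$ such that:

(i) $(Z,M)$ is stationary, and almost surely $M_t=1$ for some $t$;

(ii) given $M_0=1$, the sequences $(Z_t,M_t)_{t\le0}$ and $(Z_t,M_t)_{t>0}$ are independent.

A site $t$ with $M_t=1$ is called *marked*.

## §3. Two Theorems on Markov Representation

We need three lemmas. The first adapts the small set construction (Orey, 1971) and the splitting of Nummelin (1978). Finiteness of the alphabet allows us to fix the letters emitted during a split.

**Lemma 3.1** A finite-valued stationary ergodic sequence generated by a nonsingular chain is regenerative.

**Proof** Let $Z_t=h(Y_t)$. For a word $c$ put

$$\Gamma_c(\mathrm dy,\mathrm dy')=\mathsf P\{Y_0\in\mathrm dy,\ Z_1\cdots Z_{|c|}=c,\ Y_{|c|}\in\mathrm dy'\}.$$

By nonsingularity, there are a nonempty word $c$ and a set $D$ such that the restriction of $\Gamma_c$ to $D$ has a nonzero density $g$ with respect to $\pi\otimes\pi$. The event $\{Z_1\cdots Z_{|c|}=c,\ (Y_0,Y_{|c|})\in D\}$ has positive probability. By Poincaré recurrence, there is a word $c'$ such that with positive probability this event occurs, is followed by $c'$, and then occurs again. Put $c^*=cc'c$. The Markov property gives

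$$\Gamma_{c^*}\ge K\cdot(\pi\otimes\pi),\qquad K(y,y')=\int g(y,a)\,g(b,y')\,\Gamma_{c'}(\mathrm da,\mathrm db),$$

where $K$ is positive on a set of positive measure. Both facts persist when $g$ is replaced by $\min\{g,1\}$.

After this replacement, $K(y,y')$ is the inner product of two vectors in the unit ball of the separable space $L^2(\Gamma_{c'})$, one depending measurably on $y$ and the other on $y'$. Choose $\epsilon>0$ such that $\{K>3\epsilon\}$ has positive measure. Partition the ball into countably many Borel sets of diameter at most $\epsilon$. Their preimages form countably many rectangles, and one of positive measure, say $A\times B$, meets $\{K>3\epsilon\}$. On it $K\ge\epsilon$, so

$$\Gamma_{c^*}\ge\epsilon\,\pi|_A\otimes\pi|_B. \tag{3.1}$$

Let $\chi\le1$ be the density of the right side of (3.1) with respect to the left side, and put $l=|c^*|$. Take independent uniform variables $U_i$, independent of $Y$. Mark the site $il$ when

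$$Z_{(i-1)l+1}\cdots Z_{il}=c^*\quad\text{and}\quad U_i<\chi(Y_{(i-1)l},Y_{il}).$$

Given that $l$ is marked, $Y_0$ and $Y_l$ are independent, and the letters and marks at sites $1,\dots,l$ are fixed. The remaining marked past is a function of $(Y_t)_{t\le0}$ and $(U_i)_{i\le0}$. The marked future is a function of $(Y_t)_{t\ge l}$ and $(U_i)_{i\ge2}$. By the Markov property these are conditionally independent.

Finally, shift the marked sequence by an independent uniform element of $\{0,\dots,l-1\}$, and condition on the invariant event that a mark exists. This gives (i) and preserves (ii). The resulting law of $Z$ is invariant and absolutely continuous with respect to the original ergodic law, so the two coincide. □

We next write down a family of 1-dependent laws, in the spirit of the algebraic construction of Aaronson et al. (1989). Fix

$$q=|\mathcal Z|=2^{120},\qquad \vartheta=\frac2{q-1},\qquad n_j=3^j,\qquad j_0\ge5000.$$

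Given sets $S_j\subset\mathcal Z^{n_j}$ for $j\ge j_0$, define functions $P$, $P^0$ and $W$ on words by recursion on the length.

A *tiling* of $x$ is a decomposition of $x$ into consecutive nonempty words, called tiles. A tile of length one has weight $1/q$, and a longer tile $w$ has weight $W(w)$. Let $P(x)$ be the sum, over all tilings of $x$, of the product of the weights, with $P(\emptyset)=1$. The quantity $P^0(x)=P(x)-W(x)$ involves $W$ only on shorter words. For $|x|=n_j$ with $j\ge j_0$, set

$$W(x)=-\frac1j\sum_{z\in S_j}P^0(z)\Big(\frac{-1}{q-1}\Big)^{d(x,z)},\qquad a(x)=\frac1j\sum_{z\in S_j}\vartheta^{d(x,z)}. \tag{3.2}$$

For all other lengths set $W(x)=a(x)=0$.

**Lemma 3.2** Suppose that for every word $x$, every position $i$ in $x$ and every $J\ge j_0$,

$$\sum_{I\ni i,\ |I|\ge n_J}a(x_I)\le\frac{41}J. \tag{3.3}$$

Then $P$ gives the word probabilities of a stationary 1-dependent sequence. Moreover, $0<P(x)\le(2/q)^{|x|}$ for all $x$, and $\omega(n)=O(1/\ln n)$.

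**Proof** Sorting the tilings by the tile that contains $i$ gives

$$P(x)=\frac1qP(x_{<i})P(x_{>i})+\sum_{I\ni i}P(x_{<I})W(x_I)P(x_{>I}).$$

By (3.2), the sum of $W$ over any one coordinate is zero. Hence

$$\sum_{c\in\mathcal Z}P(ucv)=P(u)P(v)\quad\text{for all words }u,v. \tag{3.4}$$

Once $P$ is known to be positive, (3.4) with $u$ or $v$ empty gives consistency and stationarity, and the general case gives 1-dependence.

*Positivity.* Write

$$F_i(x)=\frac{qP(x)}{P(x_{<i})P(x_{>i})}=1+\sum_{I\ni i}T_I(x),\qquad T_I(x)=\frac{qP(x_{<I})W(x_I)P(x_{>I})}{P(x_{<i})P(x_{>i})}.$$

Define $F_i^0(x)$ in the same way with $P^0(x)$ in the numerator. This omits the term in which $I$ is all of $x$. We show by induction on $|x|$ that $F_i(x)$ and $F_i^0(x)$ lie in $[2/3,4/3]$.

At the lengths where these bounds are known, they have two consequences. First, taking $i=|u|$ for nonempty $u$,

$$\frac{P(uv)}{P(u)P(v)}=\frac{F_i(uv)}{F_i(u)}\in[1/2,2]. \tag{3.5}$$

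Second, changing one letter changes $P^0$ by a factor of at most 2, and so $|W(y)|\le a(y)P^0(y)$. Write $x_I=u\,x_i\,v$. The two consequences give

$$|T_I(x)|\le a(x_I)\,F_i^0(x_I)\,\frac{P(x_{<I})P(u)}{P(x_{<i})}\,\frac{P(v)P(x_{>I})}{P(x_{>i})}\le6\,a(x_I). \tag{3.6}$$

Put $\eta=41/j_0\le1/108$, and assume the bounds for lengths below $N$. For $|x|=N$, (3.6) applies to every proper subinterval $I$, so (3.3) gives $|F_i^0(x)-1|\le6\eta<1/3$. With this known for all words of length $N$, (3.6) applies to the full interval too, and $|F_i(x)-1|\le6\eta$. This completes the induction. Taking $i$ to be the last position repeatedly gives $0<P(x)\le(2/q)^{|x|}$.

*The coefficient $\omega$.* By (3.5) we have $\omega\le\ln4$, so $\mathrm e^\omega-1\le3\omega$. Let $|w|\ge n_{J+2}$ and let $i$ be a middle position of $w$. Then

$$\Lambda(u,w,v)=\frac{F_i(uwv)}{F_i(wv)}\cdot\frac{F_i(w)}{F_i(uw)}.$$

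If $I\ni i$ and $|I|<n_J$, then $T_I(uwv)=T_I(wv)/\Lambda(u,w_{<I},y)$, where $y$ is the part of $w_I$ before $i$. Here $|w_{<I}|\ge n_J$. Bounding the longer intervals by (3.3) and (3.6), we obtain

$$|F_i(uwv)-F_i(wv)|\le18\eta\,\omega(n_J)+492/J.$$

This includes the case of empty $v$. Since $F_i\ge2/3$, it follows that

$$\omega(n_{J+2})\le54\eta\,\omega(n_J)+1476/J\le\tfrac12\omega(n_J)+1476/J.$$

Iteration gives $\omega(n_J)=O(1/J)$, and $\omega$ is nonincreasing. □

**Lemma 3.3** If $j_0$ is large enough, there are sets $S_j\subset R_j\subset\mathcal Z^{n_j}$, $j\ge j_0$, for which (3.3) holds and which have the following properties. With $n=n_j$ and $p=q^{-n/8}$,

$$P(R_j)\le\Big(1-\frac1{2j}\Big)p, \tag{3.7}$$

and for all $w\in\mathcal Z^{n/3}$ and all $f,g:\mathcal Z^{n/3}\to[0,1]$,

$$\Big|\sum_{u,v}f(u)g(v)\big(1_{R_j}(uwv)-p\big)\Big|\le2q^{n/2}. \tag{3.8}$$

**Proof** Say that words $y,z$ with $|y|\le|z|$ *conflict* if they can be placed on two intervals of $\mathbb Z$ that share at least $19|y|/20$ sites, with at most $|y|/20$ disagreements on the shared sites. Placing the same word twice on the same interval does not count. Besides (3.7) and (3.8), we shall arrange the following:

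(a) $|R_j|\le2q^{7n_j/8}$;

(b) $\sum_{z\in R_j,\ d(x,z)>j}\vartheta^{d(x,z)}\le n_j^{-3}$ for every $x\in\mathcal Z^{n_j}$;

(c) no $y\in S_k$ and $z\in S_j$ conflict when $k\le j\le2k$.

*Properties (b) and (c) imply (3.3).* The left side of (3.3) is a sum over pairs $(I,z)$ with $I\ni i$, $|I|=n_j$, $z\in S_j$ and $j\ge J$. By (b), the pairs with $d(x_I,z)>j$ contribute at most $\sum_{j\ge J}n_j^{-2}\le1/J$.

Each remaining pair contributes at most $1/j$. Divide these pairs into 20 classes according to $\lfloor20s\rfloor$, where $s=(i-\min I)/|I|$. Take two distinct pairs in one class, with levels $k\le j$ and relative positions $s,s'$. The first interval extends beyond the second by $sn_k-s'n_j$ on the left and by $(1-s)n_k-(1-s')n_j$ on the right. Both numbers are less than $n_k/20$, and at most one is positive. The two words disagree on at most $k+j$ shared sites. If $j\le2k$, then $k+j\le n_k/20$ and the words conflict, contrary to (c).

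Thus successive levels in a class more than double. Each class contributes at most $2/J$, which proves (3.3).

*Choice of the sets.* Suppose the levels below $j$ have been chosen. Apply Lemma 3.2 with all later sets empty. It shows that $P^0$ is a probability on $\mathcal Z^n$ under which a given subword of length $s$, at a given place, has probability at most $(2/q)^s$.

Put each word of $\mathcal Z^n$ into $R$ independently with probability $p=2^{-15n}$. Obtain $S$ by deleting every word that conflicts with a word of $R$, possibly itself, or with a word of some $S_k$, $j/2\le k<j$. Each property below fails with probability tending to zero as $j\to\infty$, uniformly in $j_0$ and in the earlier choices.

Property (a) follows from Chebyshev's inequality. So does

$$|P^0(R)-p|\le p/n, \tag{3.9}$$

because $P^0(R)$ has mean $p$ and variance at most $p(2/q)^n$.

For (b), fix $x$ and call the sum $X$. Its terms are at most $n^{-5}$, and its mean is at most $p(1+(q-1)\vartheta)^n=3^np$. Thus $\mathsf E\exp(n^5X)\le\exp(2n^53^np)\le2$. Property (b) therefore fails with probability at most $2q^n\mathrm e^{-n^2}$.

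For (3.8) it suffices to consider indicator functions $f,g$. Put $N=q^{n/3}$. Hoeffding's inequality and a union bound give failure probability at most $N\cdot4^N\cdot2\mathrm e^{-8N}$.

We now estimate the deleted mass.

- A given word conflicts with at most $2n2^nq^{n/10}$ other words of length $n$. The probability that one of these is in $R$ is at most $2n4^{-n}$.
- A word in conflict with itself is determined by the shift, an initial segment of length at most $n/20$, and the places and values of the disagreements. These words have total $P^0$-mass at most $n2^nq^{n/10}(2/q)^n$.
- Let $j/2\le k<j$ and $l=n_k\ge\sqrt n$. Counting the words of $S_k$, their placements and the disagreements, the words in conflict with $S_k$ have $P^0$-mass at most
$$2q^{7l/8}\cdot2n\cdot2^lq^{l/20}\cdot(2/q)^{19l/20}\le4n4^lq^{-l/40}=4n2^{-l}.$$

Hence $\mathsf E\,P^0(R\setminus S)=O(pn^22^{-\sqrt n})$. Also, the second sum below has mean at most $2^np^2$. Markov's inequality gives, with probability tending to one,

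$$P^0(R\setminus S)\le\frac pn,\qquad \sum_{x,z\in R,\ x\ne z}P^0(z)(q-1)^{-d(x,z)}\le\frac pn. \tag{3.10}$$

For $j_0$ large we can therefore choose $R_j=R$ and $S_j=S$ with all these properties. Property (c) holds by construction. Finally, (3.2), (3.9) and (3.10) give

$$P(R)=P^0(R)+\sum_{x\in R}W(x)\le P^0(R)-\frac1jP^0(S)+\frac pn\le\Big(1-\frac1j+\frac4n\Big)p,$$

which implies (3.7). □

We can now answer the question of Berbee and Bradley.

**Theorem 3.1** There is a stationary 1-dependent sequence $Z$ with finitely many values that is not generated by any nonsingular Markov chain. In particular, $Z$ is not a function of any stationary Harris recurrent chain. Every word has positive probability under $Z$, and $\omega(n)=O(1/\ln n)$.

**Proof** Let $Z$ be given by Lemmas 3.2 and 3.3. It is ergodic, so by Lemma 3.1 it is enough to show that it is not regenerative. Suppose that marks as in Definition 2.4 exist.

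Step 1: Fix $j\ge j_0$ and put $n=n_j$, $p=q^{-n/8}$ and $r=2j$. Starting at site 1, take $r$ intervals $I_1,\dots,I_r$ of length $n$, with one site between neighbours. Define

$$A_k=\{Z_{I_k}\in R_j\},\qquad G_k=\{\text{the middle third of }I_k\text{ contains a mark}\},\qquad G=\bigcap_{k=1}^rG_k.$$

By 1-dependence the words $Z_{I_k}$ are independent. Hence (3.7) gives

$$\mathsf P(A_1\cap\dots\cap A_r)\le\Big(1-\frac1{2j}\Big)^{2j}p^r\le\mathrm e^{-1}p^r. \tag{3.11}$$

Step 2: We show that on $G$ each event $A_k$ behaves as if it had probability $p$. Fix $k$, a site $t$ in the middle third of $I_k$, and $w\in\mathcal Z^{n/3}$. Let $H_t$ be the event that $G,A_1,\dots,A_{k-1}$ all occur and that $t$ is the first mark in that middle third.

For $u,v\in\mathcal Z^{n/3}$, the event $H_t\cap\{Z_{I_k}=uwv\}$ is the intersection of three events: $\{M_t=1\}$, an event of the marked past that does not involve $v$, and an event of the marked future that does not involve $u$. By Definition 2.4,

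$$\mathsf P(H_t\cap\{Z_{I_k}=uwv\})=f(u)g(v)$$

for some nonnegative $f$ and $g$. Discarding the conditions on the marks and using the independence of the blocks,

$$\max f\cdot\max g\le P(R_j)^{k-1}(2/q)^n\le p^{k-1}(2/q)^n.$$

Apply (3.8) and sum over $t$ and $w$. Since $q=2^{120}$,

$$\Big|\mathsf E\Big[1_G\,(1_{A_k}-p)\prod_{l<k}1_{A_l}\Big]\Big|\le\frac n3\,q^{n/3}\cdot2q^{n/2}\cdot p^{k-1}(2/q)^n\le n16^{-n}p^k.$$

Now use the identity

$$\prod_{k=1}^r1_{A_k}-p^r=\sum_{k=1}^rp^{r-k}(1_{A_k}-p)\prod_{l<k}1_{A_l}.$$

Multiplying by $1_G$ and taking expectations gives

$$p^r\mathsf P(G)\le\mathsf P(A_1\cap\dots\cap A_r)+rn16^{-n}p^r.$$

Together with (3.11), this yields

$$\mathsf P(G)\le\mathrm e^{-1}+2jn16^{-n}\le1/2. \tag{3.12}$$

Step 3: Put $\lambda_s=\mathsf P\{M_0=1,\ M_1=\dots=M_s=0\}$ for $s\ge0$. This sequence is nonincreasing. By stationarity, $\lambda_s$ is the probability that the last mark at or before 0 is at $-s$. Such a mark exists almost surely, so

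$$\sum_{s\ge0}\lambda_s=1. \tag{3.13}$$

If $G$ fails, the interval $[1,3jn]$ contains $n/3$ consecutive unmarked sites. Then either the sites $1,\dots,n/3$ are unmarked, or some site of $[1,3jn]$ is marked and followed by $n/3$ unmarked sites. By (3.12),

$$\frac12\le\sum_{s\ge n/3}\lambda_s+3jn\,\lambda_{n/3}.$$

The first term on the right tends to zero. Therefore, for all large $j$,

$$3^{j-1}\lambda_{3^{j-1}}\ge\frac1{36j}.$$

Cauchy's condensation test gives $\sum_s\lambda_s=\infty$, contradicting (3.13). □

**Remark 3** The theorem assumes no rate of convergence for the hidden chain, and the hidden state space may be uncountable. We have not tried to reduce the size of the alphabet.

Theorem 3.1 also strengthens the result of Burton et al. (1993) on block factors. Let $Z$ be a shift-equivariant function of an i.i.d. sequence $\xi$. A *coding radius* is a finite variable $r_0$ such that, for every $k$, the event $\{r_0\le k\}$ and the value of $Z_0$ on that event are determined by $\xi_{[-k,k]}$. Block factors are those with a bounded radius. Every finite-valued finitely dependent sequence has a representation with a finite radius (Smorodinsky, 1992; Spinka, 2020).

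**Corollary 3.1** In every such representation of the sequence of Theorem 3.1, $\mathsf Er_0=\infty$.

**Proof** Suppose $\mathsf Er_0<\infty$. Let $r_i$ be the radius at site $i$ and put $J_i=[i-r_i,i+r_i]$. By the Borel–Cantelli lemma, the union $V_t$ of the windows $J_i$ containing $t$ is a finite interval. Let $Y_t$ record $V_t-t$ and the values of $\xi$ on $V_t$. Then $Y$ is stationary and $Y_t$ determines $Z_t$.

A window containing a site $s<t$ either lies to the left of $t$ or lies in $V_t$. So $(Y_s)_{s<t}$ is determined by $Y_t$ and the values of $\xi$ to the left of $V_t$. The symmetric statement holds for $s>t$.

The event $\{V_t=I\}$ says that every $J_i$ either misses $t$ or lies in $I$, and that the windows lying in $I$ and containing $t$ cover $I$. Whether $J_i$ misses $t$ is decided by $\xi$ on one side of $t$. Given $\xi_I$, the event is therefore the intersection of an event to the left of $I$ and an event to the right of $I$. Hence the past and future of $Y$ are independent given $Y_t$, and $Y$ is a Markov chain.

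For large $k$ there are disjoint intervals $I,I'$ with $\mathsf P\{V_0=I,\ V_k=I'\}>0$. The law of $(Y_0,Y_k)$ restricted to this event is absolutely continuous with respect to a product measure, hence with respect to the product of its own marginals. So $Y$ is nonsingular, contrary to Theorem 3.1. □

The next theorem shows that the rate $1/\ln n$ in Theorem 3.1 cannot be replaced by $(\ln n)^{-a}$ for any $a>1$. The last part of its proof uses the random cluster expansion of Fortuin and Kasteleyn (1972).

**Theorem 3.2** Let $Z$ be stationary and finite-valued, with all words of positive probability. If $\sum_{n\ge0}\omega(n)/(n+1)<\infty$, then $Z$ is generated by an irreducible, aperiodic, positive recurrent chain with countably many states.

**Proof** Put $H=\ln P$. For letters $a,b$ set $\Phi(ab)=H(ab)-H(a)$. For $n\in\{1,2,4,\dots\}$ and words $a,b,c,e$ of length $n$, set

$$\Phi(abce)=\frac{H(abce)-H(ab)-H(bc)-H(ce)+H(b)+H(c)}{2n}.$$

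Set $\Phi=0$ at all other lengths. The numerator equals $\ln\Lambda(a,b,ce)+\ln\Lambda(b,c,e)$. Thus $\varphi_l=\max_{|w|=l}|\Phi(w)|$ satisfies $\varphi_{4n}\le\omega(n)/n$, and the hypothesis gives $\sum_ll\varphi_l<\infty$.

Let $H'(w)=\sum_I\Phi(w_I)$, summed over all subintervals of $w$, and let $D=H-H'$. For all $u,v$,

$$|D(uv)-D(u)-D(v)|\le C:=\omega(0)+\sum_ll\varphi_l. \tag{3.14}$$

Fix a nonempty word $w$. Let $h_l$ be the average of $H$ over the subwords of length $l$ of the periodic sequence $www\cdots$. Since $H$ is additive up to the bounded error $\omega(0)$, both $h_l/l$ and $H(w^k)/(k|w|)$ converge to the same limit $\bar h$. The following series telescopes:

$$\lim_{k\to\infty}\frac{H'(w^k)}{k|w|}=h_2-h_1+\sum_{n=1,2,4,\dots}\Big(\frac{h_{4n}-h_{2n}}{2n}-\frac{h_{2n}-h_n}n\Big)=\bar h.$$

Thus $D(w^k)/k\to0$. By (3.14), $|D(w)-D(w^k)/k|\le C$, and so $|D(w)|\le C$.

Put $\varphi=\sum_l\varphi_l$ and

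$$U(w)=\mathrm e^{-\varphi|w|}\prod_I\big(1+B(w_I)\big),\qquad B(y)=\mathrm e^{\Phi(y)+\varphi_{|y|}}-1\ge0.$$

Then $|\ln U-H'|\le\sum_ll\varphi_l$. Consequently $c_0P\le U\le P/c_0$ for some $c_0>0$.

Expand the product as a sum over families of intervals. Each family connects the positions of $w$ into consecutive groups. Therefore

$$U(w)=\sum_{w=w_1\cdots w_k}Q(w_1)\cdots Q(w_k), \tag{3.15}$$

where $Q(w)\ge0$ is the part of $U(w)$ coming from families that connect all positions of the nonempty word $w$. On single letters $Q=\mathrm e^{-\varphi}>0$.

For $0<t<1$, the sum $\sum_wU(w)t^{|w|}$ lies between $c_0/(1-t)$ and $1/(c_0(1-t))$. By (3.15) it equals $\big(1-\sum_wQ(w)t^{|w|}\big)^{-1}$. Letting $t\uparrow1$ shows that $Q$ is a probability distribution with mean length $\tau\le1/c_0$.

Concatenate independent words with law $Q$, and take as state the current word and the position in it. This chain is countable, irreducible, aperiodic and positive recurrent. The law $P'$ of its stationary output is ergodic, and $P'(w)\ge U(w)/\tau\ge c_0^2P(w)$ for every word $w$. So $P$ is invariant and absolutely continuous with respect to $P'$. Hence $P=P'$. □

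## §4. Applications to Learning Theory

Let $\ell(f,z)$ be a loss function, and let $\mathcal E(f)$ and $\mathcal E_m(f)$ be the expected and empirical risks of $f$ for a sample of size $m$. Suppose that the loss has variance $\sigma^2$ and differs from its mean by at most $B$. Generalization bounds for empirical risk minimization (ERM) start from an inequality of the form

$$\mathsf P\{|\mathcal E_m(f)-\mathcal E(f)|\ge\varepsilon\}\le C\exp\Big\{\frac{-m_{\rm eff}\,\varepsilon^2}{2(\sigma^2+\varepsilon B/3)}\Big\}, \tag{4.1}$$

where $m_{\rm eff}$ is the effective number of observations. Splitting into even and odd indices shows that every 1-dependent sequence satisfies (4.1) with $m_{\rm eff}=\lfloor m/2\rfloor$.

One might try to find $m_{\rm eff}$ by fitting an HMM to the data and using the mixing time of its chain. Theorem 3.1 concerns exact fits only. The next theorem covers approximate fits as well. It embeds the correlation of Popescu and Rohrlich (1994) in a stationary sequence and uses the Bell inequality of Clauser et al. (1969). Bell inequalities were used against simulation with short-range communication by Barrett et al. (2007) and Bravyi et al. (2020).

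**Theorem 4.1** (i) For every integer $g\ge1$ there is a stationary 1-dependent sequence $Z^{(g)}$ with 12 values and the following property. Let $Y$ be any stationary Markov chain and $h$ any measurable map to these values. Let $\Delta$ be the total variation distance between the laws of $1000g$ consecutive terms of $Z^{(g)}$ and of $\{h(Y_t)\}$. Then

$$3\Delta+2\alpha_Y(g)\ge1/5. \tag{4.2}$$

(ii) There is a single real-valued stationary 1-dependent sequence $Z$ with the following property. For every $m\ge1000$, any stationary HMM within total variation distance $1/30$ of $Z$ on $m$ consecutive observations has $\alpha_Y(\lfloor m/1000\rfloor)\ge1/20$. In particular, no α-mixing Markov chain generates $Z$.

**Proof** (i) A letter is a triple $(s,e,e')\in\{0,1,*\}\times\{0,1\}^2$. Let $\mu$ be the law under which the three entries are independent, $e$ and $e'$ are fair bits, and $s$ takes each of the values 0 and 1 with probability $1/(200g)$.

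A *link* in a word is an interval $[i,k]$, $i<k$, with $s_i\ne*$, $s_k\ne*$ and $s_t=*$ for $i<t<k$. It is *satisfied* if

$$e_i'+e_{i+1}+\dots+e_k\equiv s_is_k\pmod2.$$

Define

$$P(x)=\prod_t\mu(x_t)\prod_{\text{links of }x}\big(2\cdot1\{\text{the link is satisfied}\}\big).$$

A site belongs to at most two links, and they use different bits of that site. Averaging over these bits replaces the factors of those links by 1. The other links are exactly the links of the words to the left and right of the site. So (3.4) holds, and $P$ defines a stationary 1-dependent sequence $Z^{(g)}$.

Consider the window $-500g<t\le500g$. Let $i\le0$ be the last site and $k\ge1$ the first site in this window with $s\ne*$. Put

$$a=s_i,\quad A=e_i'+\sum_{i<t\le0}e_t,\qquad b=s_k,\quad B=\sum_{0<t\le k}e_t.$$

Define $a'$ and $b'$ like $a$ and $b$, using only the sites $t\le-g$ and $t>g$ respectively. A variable is set to 0 if the site defining it does not exist. Let $F$ be the event $A+B\not\equiv ab\pmod2$. Under $P$,

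$$P(F)\le2\mathrm e^{-5}<0.014,\qquad P\{a\ne a'\}\le0.01,\qquad |P\{a'=0\}-\tfrac12|\le\tfrac12\mathrm e^{-4.99}<0.004.$$

The last two bounds also hold for $b,b'$.

Now compute the same variables from $\{h(Y_t)\}$, and write $\mathsf P$ for probabilities in that model. Put $d_a=|\mathsf P\{a=0\mid Y_0\}-1/2|$, and define $d_b$ similarly. Since $a'$ depends only on $(Y_t)_{t\le-g}$,

$$\mathsf E\,|\mathsf P\{a'=0\mid Y_0\}-\mathsf P\{a'=0\}|\le2\alpha_Y(g).$$

The triangle inequality, and the same argument for $b$, give

$$\max\{\mathsf Ed_a,\mathsf Ed_b\}\le0.014+2\Delta+2\alpha_Y(g). \tag{4.3}$$

Condition on $Y_0$. Then $(a,A)$ and $(b,B)$ are independent. Choose independent variables $A_0,A_1,B_0,B_1$, where $A_x$ has the conditional law of $A$ given $a=x$, and $B_y$ has that of $B$ given $b=y$. The four congruences $A_x+B_y\equiv xy$ add up to $0\equiv1$, so at least one of them always fails. Each pair $(x,y)$ has conditional probability at least $(\frac12-d_a)(\frac12-d_b)$. Hence

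$$\mathsf P(F\mid Y_0)\ge(\tfrac12-d_a)(\tfrac12-d_b)\ge\tfrac14-\tfrac12(d_a+d_b).$$

Take expectations, and use (4.3) and $\mathsf P(F)\le0.014+\Delta$. This gives $3\Delta+2\alpha_Y(g)\ge0.222$, which proves (4.2).

(ii) Take the sequences $Z^{(g)}$, $g\ge1$, to be independent, and encode $(Z_t^{(g)})_{g\ge1}$ as a real number $Z_t$ by a Borel injection. Then $Z$ is stationary and 1-dependent. Apply (4.2) to the coordinate $g=\lfloor m/1000\rfloor$. □

**Remark 4** The order $m$ in part (ii) is the largest possible. For any stationary sequence, take as hidden state the whole future trajectory. At each step shift it, and with probability $1/(30m)$ replace it by an independent copy. This chain is uniformly ergodic with mixing time $O(m)$, and its output is within $1/30$ of the given sequence on $m$ observations.

**Remark 5** Suppose that the chain in part (ii) is uniformly ergodic, with $k$-step transition probabilities within $\gamma\rho^k$ of $\pi$. Then $\gamma\rho^g\ge\beta_Y(g)\ge1/10$ for $g=\lfloor m/1000\rfloor$, and so $m\ln(1/\rho)\le2000\ln(10\gamma)$. The effective number of observations in Theorem 3.2 of Zou et al. (2014) is therefore at most

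$$\sqrt{m\ln(1/\rho)/8}\le16\sqrt{\ln(10\gamma)}.$$

Sharper inequalities, in which $m_{\rm eff}$ is proportional to $m$ divided by the mixing time, also give a bounded value. Yet the data satisfy (4.1) with $m_{\rm eff}=\lfloor m/2\rfloor$, so the usual covering number bounds for ERM hold at their i.i.d. rates. Bounds proved under β-mixing can thus give the i.i.d. order on data for which the mixing time of every accurate hidden Markov model gives no convergence at all.
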